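# THE ORDERS OF LOSS IN FINITE MARKOVIAN DECISION PROCESSES WITH AN UNKNOWN PARAMETER

Claude

*Autonomous unpublished manuscript*

## – A COMPLETE CLASSIFICATION –

**Abstract.** Consider a Markovian decision process with finitely many states and actions, known returns, and a transition law belonging to a given set $\Theta$. No condition is placed on $\Theta$ or on the chain structure. We determine the functions $\varphi$ for which a single policy has expected loss $O(\varphi(T))$ under every law in $\Theta$, with a constant that may depend on the law. The threshold is always $1$, $\log^*T$, a $k$-fold iterated logarithm of $T$, or $T$. It is either attained, or attained up to an arbitrarily slowly growing factor. Every $k$ occurs, already for finite $\Theta$. We give a necessary and sufficient condition for each case, which is decidable for semialgebraic $\Theta$ with rational data.

## 1. Introduction

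Kurano [1] asked for one policy that earns, under every value of an unknown parameter, the average return of a decision maker who knows that value. He obtained it by maximum likelihood, assuming a finite parameter set, ergodicity, and that every action separates any two parameters. His error probabilities are summable, so the total loss due to ignorance is bounded. We ask what this loss can be when all three assumptions are removed.

Mandl [2], Borkar and Varaiya [3], and Kumar and Becker [4] clarified the role of identifiability. Following Lai and Robbins [5], the best coefficient of $\log T$ in the loss was found under ergodicity conditions in [6], [7], and for communicating processes by Boone and Maillard [8] and Boone [9]. These results leave the order of the loss open when the coefficient is zero, and they exclude irreversible transitions. Obstacles to logarithmic loss in non-communicating processes appear in [10]. For bandits, Lattimore and Munos [11] gave a sufficient condition for bounded loss and asked about rates between bounded and logarithmic. Jun and Zhang [12] found a $\log\log T$ term accompanying a logarithmic one.

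We give the complete list of orders for arbitrary sets of finite processes with known returns. Write $L_k$ for the $k$-fold logarithm and $L_*$ for $\log^*$. The list is

$$1<1^+<L_*<\cdots<L_3<L_3^+<L_2<L_2^+<L_1<L_1^+<L_0=T. \tag{1}$$

Here $\rho^+$ means that loss $O(\varphi)$ is possible exactly when $\varphi/\rho\to\infty$. For instance, if loss $O(\sqrt T)$ is possible under all parameters, then so is $O(\log T\log\log T)$. If $O(\sqrt{\log T})$ is possible, then so is $O((\log\log T)^2)$. Throughout, the policy does not know the horizon and the constants may depend on the parameter. We do not determine the best constants.

The infinite middle part of (1) requires irreversibility and arises as follows. Several recurrent classes may be optimal, and $n$ observations in one of them may justify a stay of exponential length in the next. Only the observations at the bottom of such a ladder cause a loss. A ladder of height $k$ therefore costs $L_k(T)$.

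Several ideas are borrowed. The need to visit several optimal classes was identified in [8], and the change of measure goes back to [5]. Countable unions of closed hypotheses are used as by Dembo and Peres [13], and our trials are tests of power one in the sense of Robbins [14]. Recording which models remain possible is familiar from multiple-environment processes [15]. Classifications of a similar form are known for supervised learning [16] and for minimax linear-quadratic-Gaussian control [17].

## 2. Definitions and Notations on Loss, Classes and Arenas

Let $S$ be a set of $N$ states, $A$ a finite set of actions, $r:S\times A\to[0,1]$ the known return, and $s_0$ the initial state. We call $z=(s,a)$ a *pair* and $(z,s')$ a *transition*. A parameter $\theta$ is identified with its *law* $q_\theta(s'|z)$, and $\Theta$ is any nonempty set of laws. For a function $w$ on $S$ and a set $D$ of pairs, put

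$$q_\theta w(z)=\sum_{s'}q_\theta(s'|z)w(s'),\qquad \|\theta-\theta'\|_D=\max_{z\in D,\ s'}|q_\theta(s'|z)-q_{\theta'}(s'|z)|.$$

Two laws *agree on* $D$ if this distance is zero. The set of states occurring in $D$ is $S(D)$. The letter $c$ denotes constants that do not depend on time.

A policy $R$ may be randomized and may depend on the whole history. Let $X_t$ and $z_t$ be the state and the pair at time $t$. Let $g_\theta(s)$ be the optimal average return from $s$ when $\theta$ is known. The *loss* is

$$\Lambda_T(R,\theta)=Tg_\theta(s_0)-E_\theta\sum_{t<T}r(z_t).$$

A *gauge* is a nondecreasing function $\varphi\ge1$ on the positive integers. It is *attainable* if some $R$ satisfies $\sup_T\Lambda_T(R,\theta)/\varphi(T)<\infty$ for every $\theta\in\Theta$.

Put $L_0(T)=T$ and $L_k=\max(1,\log L_{k-1})$. Let $L_*(T)$ be the least $k\ge1$ with $L_k(T)=1$. To the symbols in (1) we attach the families of gauges

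$$\mathcal G(\rho)=\{\varphi:\liminf\varphi/\rho>0\},\qquad \mathcal G(\rho^+)=\{\varphi:\varphi/\rho\to\infty\}.$$

We say that $\Theta$ has *order* $o$ if its set of attainable gauges is exactly $\mathcal G(o)$.

We use the following standard result on multichain processes.

**Lemma 1** ([18], Chapter 9). *For each law $\theta$ there is a function $v$ on $S$ such that, for all $z=(s,a)$,*

$$d_\theta(z):=g_\theta(s)-q_\theta g_\theta(z)\ge0,\qquad e_\theta(z):=g_\theta(s)+v(s)-r(z)-q_\theta v(z)\ge0.$$

*Moreover, $g_\theta$ is the smallest function for which such a $v$ exists.*

Summing along a trajectory gives

$$\Lambda_T(R,\theta)=E_\theta v(X_T)-v(s_0)+\sum_{t<T}E_\theta e_\theta(z_t)+\sum_{t<T}(T-1-t)E_\theta d_\theta(z_t). \tag{2}$$

**Classes.** A nonempty set $B$ of pairs is a *class* of $\theta$ if its pairs lead only into $S(B)$ and connect every state of $S(B)$ to every other. The *walk on $B$* chooses uniformly among the actions that $B$ offers at the current state.

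Averaging over the stationary distribution $\mu$ of this walk shows that $d_\theta=0$ on $B$. Hence $g_\theta$ is constant on $S(B)$, and the walk earns $g_\theta-\mu\cdot e_\theta$ per step. We call $B$ *good* if the walk earns $g_\theta$, that is, if $e_\theta=0$ on $B$.

**Arenas.** Let $\Gamma$ be a set of transitions. A law is *compatible* with $\Gamma$ if it gives each of them positive probability. Let $\Theta_\Gamma$ be the set of compatible members of $\Theta$. Given also a set $C$ of pairs, a compatible law is *resident* if all its transitions from $C$ lie in $\Gamma$. We call $(C,\Gamma)$ an *arena* if $C$ is a class of some resident member of $\Theta$. All resident laws then have the same classes inside $C$.

For a compatible law $\theta$, let $Z_\theta$ be the union of its good classes that lie in $C$ and have no transition outside $\Gamma$. For resident $\theta$, the maximal good classes in $C$ are its *components*. They have disjoint sets of states, because two good classes sharing a state have a good union.

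An *arena policy* starts in $S(C)$ and uses only pairs of $C$. The process is killed after the first transition outside $\Gamma$. Let $Y_T(D)$ be the number of steps made before time $T$ with a pair outside $D$. The steps counted by $Y_T(Z_\theta)$ are called *costly* for $\theta$. The policy *attains $\varphi$ in the arena* if $E_\theta Y_T(Z_\theta)=O(\varphi(T))$ for every $\theta\in\Theta_\Gamma$.

**Schemes.** Let $\Gamma_0$ be the set of transitions possible under all members of $\Theta$. A *scheme* is a set of *nodes* $(s,\Gamma)$ with $\Theta_\Gamma\ne\emptyset$, including $(s_0,\Gamma_0)$, together with nonempty sets of actions $A(s,\Gamma)$. For every node $(s,\Gamma)$, every $a\in A(s,\Gamma)$ and every $\theta\in\Theta_\Gamma$, we require that

- $d_\theta(s,a)=0$;
- $(s',\Gamma\cup\{(s,a,s')\})$ is a node whenever $q_\theta(s'|s,a)>0$.

An arena $(C,\Gamma)$ *belongs to* the scheme if, for each $s\in S(C)$, $(s,\Gamma)$ is a node and $A(s,\Gamma)=\{a:(s,a)\in C\}$. There are only finitely many schemes and arenas.

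**Exhaustions.** An *exhaustion* for an arena is an increasing sequence of compact sets $K_m$ of compatible laws such that $K=\bigcup K_m$ contains $\Theta_\Gamma$ and $\theta\mapsto Z_\theta$ is locally constant on each $K_m$.

Sets defined by first-order formulas over the reals are semialgebraic, and semialgebraic sets are $\sigma$-compact [19]. By Lemma 1, the compatible laws with a given value of $Z_\theta$ form such a set. Taking an increasing compact cover of each of these finitely many sets, we get an exhaustion $(K_m^0)$ of all compatible laws. By intersection, any $\sigma$-compact set of compatible laws containing $\Theta_\Gamma$ is the union of an exhaustion.

## 3. Construction of the Policies and Theorems

### The conditions

Fix an arena and an exhaustion. For resident $\theta\in K$ and $D\subset C$, define

$$\Phi_\theta(D)=\bigcup\{B:\ B\subset D\text{ is a component of }\theta,\ B\subset Z_{\theta'}\text{ for all }\theta'\in K\text{ agreeing with }\theta\text{ on }D\}.$$

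These are the components whose optimality can be verified by observing $D$. Put

$$U_1=\Phi_\theta(C),\qquad U_{i+1}=\Phi_\theta(U_i).$$

For $0<\delta\le1$, let $V_1$ be the union of the components $B\subset U_1$ such that $B\subset Z_{\theta'}$ whenever $\theta'\in K$ agrees with $\theta$ on $U_1$ and $\|\theta'-\theta\|_C\le\delta$. Put $V_{i+1}=\Phi_\theta(V_i)$.

The set $\Phi_\theta(D)$ increases with $D$. Hence all the sets just defined can only increase when $K$ is made smaller.

The arena satisfies **condition $H(o)$** if there are an exhaustion and countably many compact sets $F\subset K$ of resident laws, covering the resident members of $\Theta$, such that each $F$ has the following property.

| $o$ | Property of $F$ |
|---|---|
| $L_k^+$ | $U_k\ne\emptyset$ for every $\theta\in F$. |
| $L_k$ | For some $\delta$, $V_k\neq\emptyset$ for every $\theta\in F$. |
| $L_*$ | $U_i\ne\emptyset$ for all $i$ and every $\theta\in F$. |
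| $1^+$ | Every $\theta\in F$ has a component $B$ with $\Phi_\theta(B)=B$. |
| $1$ | The same, with one $B$ for all $\theta\in F$. |

Here $k\ge1$. The sets $U_i$ decrease and there are at most $N$ components, so

$$H(L_{N+1}^+)\text{ implies }H(L_*). \tag{3}$$

### The policies

Suppose that $H(o)$ holds and $\varphi\in\mathcal G(o)$. If $o$ carries no plus sign, it is enough to take $\varphi=o$. For each $F$ we construct a *trial*, which acts on the hypothesis $\theta\in F$ until the data contradict it.

*Sampling.* Let $p>0$ be a lower bound for the probability that the walk on a class $B\subset C$ uses a given pair of $B$ within $N$ steps, uniformly over $\theta\in F$ and the starting state. Put $\gamma=p^2/(4N)$.

To *sample* a class $B$ for $n$ steps, walk on $C$ until $S(B)$ is reached, and then walk on $B$ for $n$ steps. The first part is called a *transit*. A union of components is sampled by sampling each of them for $n$ steps. A sample of $D$ is *complete* if the process is not killed and each pair of $D$ is used at least $\gamma n$ times outside transits. The first $\lceil\gamma n\rceil$ of these uses then give empirical transition probabilities $\hat q$ on $D$.

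*The trial for $o=1$.* Walk on $C$ for $N$ steps. Then, in stages $j=j_0,j_0+1,\dots$, sample $B$ for $2^j$ steps. Abandon the trial unless the sample is complete and $\hat q$ is within $1/j$ of some member of $F$ on $B$.

*Lengths for the other orders.* Stage $j$ uses lengths $n_1,\dots,n_\ell$ with $n_{i+1}=\lceil\exp\sqrt{n_i}\rceil$. If $n_1\ge256$, the numbers $x_i=\sqrt{n_i}/4$ satisfy $x_{i+1}\ge e^{x_i}$. Consequently

$$L_k(n_k)\ge\tfrac14\log n_1,\qquad L_*(n_\ell)\ge\ell. \tag{4}$$

The lengths, and the sets $D_i$ attached to a law $\theta\in F$, are as follows.

| $o$ | $D_i$ | $n_1$ | $\ell$ |
|---|---|---|---|
| $L_k$ | $V_i$ | $\lceil\exp(\gamma\delta^22^j/8)\rceil$ | $k$ |
| $L_k^+$ | $U_i$ | least integer $\ge4^j$ giving $\varphi(n_k)\ge2^j$ | $k$ |
| $L_*$ | $U_i$ | $4^j$ | $2^j$ |
| $1^+$ | one component $B=\Phi_\theta(B)$ | $4^j$ | least $\ell$ with $\varphi(n_\ell)\ge2^j$ |

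In all rows, $D_1\subset U_1$ and $D_{i+1}=\Phi_\theta(D_i)$. By (4), there is $\varepsilon>0$ such that for large $j$

$$n_1\ge4^j,\qquad\varphi(n_\ell)\ge\varepsilon2^j. \tag{5}$$

In the last three rows, $\log n_1=o(2^j)$. For the second row this holds because, by (4), $\lceil\exp(a2^j)\rceil$ qualifies for any $a>0$ and all large $j$.

Put $\eta_j=1/j$ in the first row. In the other rows put $\delta=1$ and $\eta_j=\max\{1/j,(2^{-j}\log n_1)^{1/4}\}$. Then $\eta_j\to0$, and in those rows

$$\log n_1=o(2^j\eta_j^2). \tag{6}$$

*Estimates.* For $\theta\in F$ and $m\ge1$, choose $\beta=\beta(\theta,m)\in(0,\delta/2]$ so that, for all $\theta'\in K_m$ and $D\subset C$,

$$\|\theta'-\theta\|_D\le\beta\ \Longrightarrow\ \Phi_\theta(D)\subset Z_{\theta'}, \tag{7}$$

$$\|\theta'-\theta\|_{U_1}\le\beta,\ \ \|\theta'-\theta\|_C\le\delta\ \Longrightarrow\ V_1\subset Z_{\theta'}. \tag{8}$$

Such a $\beta$ exists because both implications hold for $\beta=0$, and the laws in $K_m$ violating either conclusion form a compact set.

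Cover $F$ by finitely many $\|\cdot\|_C$-balls with centres $\theta\in F$ and radii $\beta(\theta,m)/2$. These are the *centres of level $m$*. Let $m_j$ be the largest $m\le j$ such that $\beta(\theta,m)\ge8\eta_j$ for all centres of level $m$. It is defined for large $j$ and tends to infinity.

*The trial for $o\ne1$.* Stage $j=j_0,j_0+1,\dots$ has three steps.

1. Sample $C$ for $2^j$ steps, obtaining $\hat q_0$. Choose a centre $\hat\theta$ of level $m_j$ with $\|\hat q_0-\hat\theta\|_C\le\beta(\hat\theta,m_j)/2+\eta_j$.
2. Sample the set $U_1$ of $\hat\theta$ for $4^j$ steps.
3. For $i=1,\dots,\ell$, sample the set $D_i$ of $\hat\theta$ for $n_i$ steps.

Abandon the trial as soon as a sample is incomplete, no centre fits, or a sample of a set $D$ in step 2 or 3 has $\|\hat q-\hat q_0\|_D>2\eta_j$.

*The arena policy.* Enumerate the sets as $F_1,F_2,\dots$. Draw an index $i$ with probability $w_i>0$ and run the trial for $F_i$. Whenever a trial is abandoned, draw again. The numbers $j_0$ and $w_i$ are fixed in Lemma 6.

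*The policy of a scheme.* Let $\Gamma$ consist of $\Gamma_0$ and all transitions seen so far. Choose uniformly from $A(s,\Gamma)$ until the state lies in an arena $(C,\Gamma)$ of the scheme, and then follow its arena policy. Start afresh whenever $\Gamma$ grows.

### The theorems

The theorems concern the model of Section 2, with finite $S$ and $A$ and known $r$.

**Theorem 1.** *Every nonempty set $\Theta$ of laws has exactly one of the orders (1). If the order is $L_k$ or $L_k^+$, then $k\le N$. Every order in (1) occurs for some finite process and some $\Theta$.*

**Theorem 2.** *Let $o\ne L_0$. The order of $\Theta$ is at most $o$ if and only if there is a scheme all of whose arenas satisfy $H(o)$. In that case the policy of the scheme attains any prescribed $\varphi\in\mathcal G(o)$.*

**Theorem 3.**

(i) *A policy with $\Lambda_T(R,\theta)=o(T)$ for all $\theta\in\Theta$ exists if and only if the order is not $L_0$.*

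(ii) *A finite $\Theta$ has order $1$, $L_*$ or $L_k$ with $k\ge0$, and all these occur. A semialgebraic $\Theta$ never has order $1^+$. Its order is computable if $r$ and the coefficients of its defining polynomials are rational.*

(iii) *If $g_\theta$ is constant on $S$ for each $\theta\in\Theta$, the order is one of $1,\,1^+,\,L_*,\,L_1,\,L_1^+$.*

(iv) *If every stationary policy has a single recurrent class under each $\theta\in\Theta$, the order is one of $1,\,L_1,\,L_1^+$.*

The property in (i) is optimality in the sense of [1], for the initial state $s_0$.

## 4. Proofs of the Theorems

Lemmas 2–6 concern a fixed arena. Lemma 7 reduces the original problem to arenas. The examples required by Theorems 1 and 3 are given in Section 5.

Write $\tilde q_\theta$ for $q_\theta$ with the entries outside $\Gamma$ replaced by zero.

**Lemma 2.** *Let $\theta$ be a law, $D\subset C$, and $f\ge0$ a function on $D$. Let $D_0$ be the union of the classes in $D$ that have no transition outside $\Gamma$ and on which $f=0$. Then there are $c\ge0$ and a function $w$ on $S$ with*

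$$\mathbf 1\{z\notin D_0\}\le cf(z)+w(s)-\tilde q_\theta w(z)\qquad(z=(s,a)\in D).$$

*Proof.* Consider the cone of vectors $\mu\ge0$ on $D$ satisfying

$$\sum_a\mu(s',a)=\sum_z\mu(z)\tilde q_\theta(s'|z)\qquad(s'\in S).$$

Summing over $s'$ shows that the pairs in the support of $\mu$ have no transition outside $\Gamma$. Thus $\mu$ is stationary, and its support is a union of classes. So $\mu\cdot f=0$ implies $\mu(D\setminus D_0)=0$.

The cone is finitely generated. Hence, for some $c$, the inequality $\mu(D\setminus D_0)\le c\,\mu\cdot f$ holds on the whole cone. Farkas' lemma gives $w$. ∎

Give $w$ the value zero after killing. Then the terms $w(X_t)-\tilde q_\theta w(z_t)$, summed up to a bounded stopping time, have expectation at most $2\max|w|$.

**Lemma 3.** *Let $\theta$ be resident and $\theta'$ compatible.*

(a) *If they agree on a component $B$ of $\theta$ and $B\not\subset Z_{\theta'}$, then no class inside $B$ is contained in $Z_{\theta'}$.*

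(b) *If they agree on $C$ and both $Z_\theta$ and $Z_{\theta'}$ are nonempty, then $Z_\theta=Z_{\theta'}$.*

*Proof.* (a) All classes inside $B$ earn the same amount under both laws, and $g_{\theta'}$ is constant on $S(B)$. So either all of them are good for $\theta'$ or none is. A class contained in $Z_{\theta'}$ is good, since $e_{\theta'}$ vanishes on it.

(b) The classes inside $C$ and their earnings are the same under both laws. Each of $g_\theta$ and $g_{\theta'}$ is constant on $S(C)$, bounds these earnings, and equals one of them. The two constants are therefore equal. ∎

Let $M_t(B)$ be the number of steps made in $B$ before time $t$.

**Lemma 4.** *Fix an arena policy. Let $\theta$ be resident, $D$ a union of its components, and $B\subset D$ a component. Let $\theta'$ be a compatible law agreeing with $\theta$ on $D$, with $B\not\subset Z_{\theta'}$ and $E_{\theta'}Y_t(Z_{\theta'})=O(\varphi(t))$. Choose $\kappa>0$ with $q_\theta\le e^\kappa q_{\theta'}$ on $C$. Then, for all $t\ge1$, $y\ge0$ and $n>0$,*

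$$P_\theta\{M_t(B)\ge n,\ Y_t(D)\le y\}\le c\,e^{\kappa y}\,\frac{\varphi(t)+y}{n}. \tag{9}$$

*Proof.* The number $\kappa$ exists because $\theta$ is resident and $\theta'$ is compatible.

Apply Lemma 2 to $\theta'$, the set $B$, and $f(z)=\mathbf 1\{z\notin Z_{\theta'}\}$. By Lemma 3(a), $D_0$ is empty. We may take $w=0$ outside $S(B)$. The terms in $w$ then vanish on $D\setminus B$, so for all $z\in C$,

$$\mathbf 1\{z\in B\}\le cf(z)+w(s)-\tilde q_{\theta'}w(z)+2\max|w|\cdot\mathbf 1\{z\notin D\}.$$

Let $\tau$ be the earliest of $t$, the killing time, and the first $u$ with $Y_u(D)>y$. Summing up to $\tau$ gives $E_{\theta'}M_\tau(B)\le c(\varphi(t)+y)$.

Under $\theta$ the process is never killed. An unkilled path in the event in (9) has $\tau=t$, and its probability under $\theta$ is at most $e^{\kappa y}$ times its probability under $\theta'$. Markov's inequality gives (9). ∎

**Lemma 5.** *Suppose that $\varphi$ is attained in the arena from some starting state. Let $k\ge1$.*

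(a) *If $\liminf\varphi/L_{k-1}=0$, then $H(L_k^+)$ holds.*

(b) *If $\liminf\varphi/L_k<\infty$, then $H(L_k)$ holds.*

(c) *If $\liminf\varphi/L_*=0$, then $H(1^+)$ holds.*

(d) *If $\varphi$ is bounded, then $H(1)$ holds.*

*Proof.* We use the given policy to define the exhaustion:

$$K_m=\{\theta\in K_m^0:\ E_\theta Y_T(Z_\theta)\le m\varphi(T)\text{ for all }T\}.$$

For fixed $Z$ and $T$, the expectation $E_\theta Y_T(Z)$ is a polynomial in $\theta$, so $K_m$ is compact. These sets cover $\Theta_\Gamma$. They may also contain laws outside $\Theta$, which is why no regularity of $\Theta$ is needed. In (a)–(c) we use the compact sets $F_m$ of resident members of $K_m$.

In every case $\liminf\varphi(T)/T=0$. Hence $Z_\theta\neq\emptyset$ for every resident $\theta\in K$, and Lemma 3(b) gives $U_1=Z_\theta$. This proves (a) for $k=1$.

For the rest of (a) and for (b), fix $\theta\in F_m$ and let $T\to\infty$ along a sequence realizing the lower limit. The event

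$$\Omega_T=\{Y_T(U_1)\le2m\varphi(T)\}$$

has probability at least $1/2$. Call a union $D$ of components *$i$-large* if

$$P_\theta\bigl(\Omega_T\cap\{Y_T(D)>aL_i(T)\}\bigr)\to0\qquad\text{for every }a>0.$$

A $0$-large set is nonempty, since $Y_T(\emptyset)=T$. We claim that

$$\text{if }i\ge1,\ \varphi=O(L_i)\text{ along the sequence, and }D\text{ is }i\text{-large, then }\Phi_\theta(D)\text{ is }(i-1)\text{-large.} \tag{10}$$

Let $B\subset D$ be a component not in $\Phi_\theta(D)$. Some $\theta'\in K$ then satisfies the hypotheses of Lemma 4. Take $y=L_i/(2\kappa)$ and $n=L_{i-1}^{3/4}$. The right side of (9) is $O(L_iL_{i-1}^{-1/4})$, which tends to zero. Since $Y_T(\Phi_\theta(D))$ is the sum of $Y_T(D)$ and these $M_T(B)$, claim (10) follows.

(a) The set $U_1$ is $(k-1)$-large by the definition of $\Omega_T$. By (10), $U_k$ is $0$-large.

(b) Let $\varphi\le bL_k$ along the sequence, with $b>0$, and put $\kappa=1/(4mb)$. The positive entries on $C$ of laws in $F_m$ are bounded away from zero. So there is $\delta$, the same for all $\theta\in F_m$, such that $\|\theta'-\theta\|_C\le\delta$ implies $q_\theta\le e^\kappa q_{\theta'}$ on $C$.

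For each component $B\subset U_1$ not in $V_1$, apply (9) with this $\kappa$, with $D=U_1$, $y=2mbL_k$ and $n=L_{k-1}^{3/4}$. The bound again tends to zero. Thus $V_1$ is $(k-1)$-large, and $V_k$ is $0$-large by (10).

(c) Suppose that $\theta\in F_m$ has $\Phi_\theta(B)=\emptyset$ for each component $B$. During a time interval with no costly step, the process stays in one component. Apply (9) with $D=B$ and sum over $B$. For suitable $c,\kappa>0$ and all $\varphi(T)\le t<t'\le T$, we get

$$P_\theta\{\text{no costly step in }[t,t')\}\le\frac{c\,t\,e^{\kappa t}}{t'-t}.$$

Put $t_0=\lceil\varphi(T)\rceil$ and $t_{i+1}=t_i+\lceil2ct_ie^{\kappa t_i}\rceil$. Let $I$ be the first index with $t_I>T$. Each interval $[t_i,t_{i+1})$ with $i+1<I$ contains a costly step with probability at least $1/2$. Hence $I\le2m\varphi(T)+1$.

The differences $L_*(t_{i+1})-L_*(t_i)$ are bounded independently of $i$ and $T$. Therefore

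$$L_*(T)\le L_*(t_0)+O(I)=O(\varphi(T)),$$

contrary to the hypothesis.

(d) Let $F(B,n)$ be the set of $\theta\in F_n$ that have $B$ as a component and satisfy

$$P_\theta\{z_t\in B\text{ for all }t\ge n\}\ge1/n.$$

This probability is a decreasing limit of polynomials, so $F(B,n)$ is compact. Under a resident $\theta\in K$ there are almost surely only finitely many costly steps. Hence these sets cover the resident members of $K$.

Suppose that $\theta\in F(B,n)$ and $\Phi_\theta(B)\ne B$. Then (9), with $D=B$ and $y=n$, bounds the displayed probability by $ce^{\kappa n}(\varphi(t)+n)/(t-n)$ for all $t>n$. This tends to zero, a contradiction. ∎

**Lemma 6.** *If $H(o)$ holds and $\varphi\in\mathcal G(o)$, then for suitable $j_0$ and $w_i$ the arena policy of Section 3 attains $\varphi$ from every starting state.*

*Proof.* We first show that the trial for $F$, from any starting state, has two properties.

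- **(T1)** Under $\theta\in F$, it is never abandoned with probability at least $1/2$.
- **(T2)** Under $\theta\in K_m$, the expected number of costly steps among its first $T$ steps is at most $c(F,m)\varphi(T)$.

Consider a sample of $D$ for $n\ge N$ steps, conditionally on the past. The successive outcomes of each pair can be read from an independent identically distributed sequence. Hoeffding's inequality therefore gives, for every compatible $\theta$ and $\eta>0$,

$$P_\theta\{\text{the sample is complete and }\|\hat q-\theta\|_D>\eta\}\le ce^{-\gamma n\eta^2}. \tag{11}$$

For $\theta\in F$, the number of uses of a pair stochastically dominates a binomial variable with parameters $\lfloor n/N\rfloor$ and $p$. So the sample is incomplete with probability at most $ce^{-\gamma n}$.

*Proof of* (T1). Put $\eta_j=1/j$ when $o=1$. If every sample in every stage $j$ is complete and within $\eta_j$ of $\theta\in F$, the trial is never abandoned. Within stage $j$ all lengths are at least $2^j$, and no length occurs more than twice. The probability of an exception is thus at most

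$$c\sum_{j\ge j_0}\ \sum_{n\ge2^j}e^{-\gamma n/j^2}.$$

Choose $j_0$ so large that this is at most $1/2$, that $2^{j_0}\ge N$, and that the construction and (5) are valid for $j\ge j_0$.

*Proof of* (T2) *for $o=1$.* The probabilities of the transitions in $\Gamma$ are bounded below on $K_m$. So the expected length of a transit is bounded uniformly on $K_m$. If $B\subset Z_\theta$, only the first $N$ steps and one transit can be costly.

The laws in $K_m$ with $B\not\subset Z_\theta$ form a compact set, none of whose members agrees on $B$ with a member of $F$. This set therefore has positive distance from $F$ on $B$. By (11), for all large $j$ such a law passes stage $j$ with probability at most $ce^{-\gamma2^j/j^2}$. The expected length of the trial is then bounded uniformly over these laws.

*Proof of* (T2) *for $o\ne1$.* Stage $j$ has $O(2^j)$ nonempty transits. For $o=1^+$ this holds because repeated samples of one component need no further transit. Thus step 1 and the transits of stage $j$ have expected length $O(2^j)$, uniformly on $K_m$.

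Stage $j+1$ can begin within $T$ steps only if the last length $n_\ell$ of stage $j$ is at most $T$. By (5), this requires $2^j\le\varphi(T)/\varepsilon$. So step 1 and the transits contribute $O(\varphi(T))$ over all stages.

We show that the walks in steps 2 and 3 contribute a bounded amount. The finitely many stages with $m_j<m$ do so because their lengths are fixed. Let $m_j\ge m$, and write $\beta=\beta(\hat\theta,m_j)$. If a sample of $D$ is accepted and is within $\eta_j$ of the true law $\theta$, then

$$\|\theta-\hat\theta\|_D\le4\eta_j+\beta/2\le\beta.$$

By (7), $\Phi_{\hat\theta}(D)\subset Z_\theta$. We apply this to each kind of sample.

*The sample of $U_1$.* The probability that it is started with $U_1\not\subset Z_\theta$ is at most $c\exp(-\gamma2^j\eta_j^2)$, by (11) for the sample of $C$. Its walks have at most $N4^j$ steps. The product is summable in $j$.

*The sample of $D_1$.* Its walks have at most $Nn_1$ steps. In the last three rows of the table, the preceding probability bound applies, since $D_1\subset U_1$. The product is summable by (6) and $\eta_j\ge1/j$.

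In the first row, $\|\hat q_0-\theta\|_C\le\delta/2$ implies $\|\theta-\hat\theta\|_C\le\delta$. By (8) and (11), the probability that the sample is started with $D_1\not\subset Z_\theta$ is at most

$$c\exp(-\gamma\delta^22^j/4)+c\exp(-\gamma4^j/j^2).$$

The product with $n_1=\lceil\exp(\gamma\delta^22^j/8)\rceil$ is again summable.

*The sample of $D_{i+1}=\Phi_{\hat\theta}(D_i)$.* By (11) for the sample of $D_i$, its expected number of costly steps outside transits is at most $cn_{i+1}e^{-\gamma n_i/j^2}$. Since $n_i\ge4^j$, this is at most $ce^{-\sqrt{n_i}}$. The sum over $i$ and $j$ is finite. This proves (T2).

*Combination of the trials.* We may assume that $c(F,m)\ge1$ and that it increases with $m$. Take $w_i$ proportional to $2^{-i}/c(F_i,i)$. Then $\sum_iw_ic(F_i,m)<\infty$ for every $m$.

Let $\theta\in\Theta_\Gamma\cap K_m$. If $\theta$ is resident, it lies in some $F_i$, and by (T1) each trial is the last with conditional probability at least $w_i/2$. If $\theta$ is not resident, the process is killed in the first $N$ steps of each trial with conditional probability bounded away from zero. In both cases the number $J$ of trials has finite mean. By (T2),

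$$E_\theta Y_T(Z_\theta)\le E_\theta J\cdot\sum_iw_ic(F_i,m)\,\varphi(T).\qquad∎$$

**Lemma 7.**

(a) *Suppose that $\liminf_T\Lambda_T(R,\theta)/T\le0$ for all $\theta\in\Theta$. Then there is a scheme in each of whose arenas some arena policy, from some starting state, satisfies*

$$E_\theta Y_T(Z_\theta)\le c_\theta\Lambda_{T+t}(R,\theta)+c'_\theta\qquad(\theta\in\Theta_\Gamma,\ T\ge1) \tag{12}$$

*for a fixed $t\ge0$. The same conclusion holds for any arena $(C,\Gamma_0)$ that contains $s_0$ and all actions at its states.*

(b) *If $\varphi$ is attained from every starting state in every arena of a scheme, then the policy of the scheme attains $\varphi$.*

*Proof.* (a) Call a history *possible* if it has positive probability under $R$ for some $\theta\in\Theta$. Its node is $(s,\Gamma)$, where $s$ is its last state and $\Gamma$ consists of $\Gamma_0$ and its transitions. Such a history has positive probability under every $\theta\in\Theta_\Gamma$.

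Take the nodes of all possible histories. Let $A(s,\Gamma)$ consist of the actions that $R$ uses with positive probability after some possible history with this node. If one of them had $d_\theta(s,a)>0$ with $\theta\in\Theta_\Gamma$, then (2) would give $\liminf\Lambda_T/T>0$. The second requirement of a scheme holds by construction.

Let $(C,\Gamma)$ belong to this scheme. Choose a possible history $h$, of length $t$, with node $(s,\Gamma)$ and $s\in S(C)$. After $h$, the policy $R$ uses only pairs of $C$ until a transition outside $\Gamma$ occurs. Its continuation is therefore an arena policy. By (2),

$$P_\theta(h)\,E_\theta\Bigl[\sum_{u=t}^{t+T-1}e_\theta(z_u)\Bigm|h\Bigr]\le\Lambda_{T+t}(R,\theta)+2\max|v|.$$

Apply Lemma 2 with $D=C$ and $f=e_\theta$, so that $D_0=Z_\theta$. Summing up to killing gives (12). For the last assertion, use the history of length zero.

(b) Fix $\theta\in\Theta$. The policy uses only pairs with $d_\theta=0$, and $\Gamma$ grows at most $N^2|A|$ times.

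For fixed $\Gamma$, the period of uniform choice has finite mean length. Otherwise its chain would have a recurrent class that has no transition outside $\Gamma$ and meets no arena of the scheme with this $\Gamma$. But the permitted pairs of that class would themselves form such an arena.

Inside an arena, $e_\theta$ vanishes on $Z_\theta$. Hence $\sum_{t<T}E_\theta e_\theta(z_t)=O(\varphi(T))$, and (2) gives the claim. ∎

**Proof of Theorem 1.** Let $\mathcal G$ be the set of attainable gauges. Replacing $\varphi(T)$ by $\varphi(T+t)$ does not affect the hypotheses of Lemma 5. Apply Lemmas 7(a), 5, 6 and 7(b) in turn, and use (3). For $\varphi\in\mathcal G$ and $k\ge1$ we obtain

$$\begin{aligned}
\liminf\varphi/L_{k-1}=0&\ \Longrightarrow\ \mathcal G\supset\mathcal G(L_k^+),\\
\liminf\varphi/L_k<\infty&\ \Longrightarrow\ \mathcal G\supset\mathcal G(L_k),\\
\liminf\varphi/L_N=0&\ \Longrightarrow\ \mathcal G\supset\mathcal G(L_*),\\
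\liminf\varphi/L_*=0&\ \Longrightarrow\ \mathcal G\supset\mathcal G(1^+).
\end{aligned}$$

If $\mathcal G$ contains a bounded gauge, it equals $\mathcal G(1)$, the family of all gauges.

Now consider the finite strictly increasing chain

$$\mathcal G(L_0)\subset\mathcal G(L_1^+)\subset\mathcal G(L_1)\subset\cdots\subset\mathcal G(L_N^+)\subset\mathcal G(L_N)\subset\mathcal G(L_*)\subset\mathcal G(1^+)\subset\mathcal G(1).$$

The family $\mathcal G$ contains the first term, because $\Lambda_T\le T$. The implications above say that if $\mathcal G$ contains a term strictly, then it contains the next term. So $\mathcal G$ equals one of the terms. Section 5 shows that every order occurs. ∎

**Proof of Theorem 2.** Sufficiency follows from Lemmas 6 and 7(b). For necessity, when $o$ is $L_k^+$, $L_k$, $L_*$, $1^+$ or $1$, take the attainable gauge $L_k^2$, $L_k$, $L_*$, $\sqrt{L_*}$ or $1$, respectively. Then apply Lemmas 7(a) and 5, together with (3). ∎

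**Proof of Theorem 3.** Let $G\supset\Theta$ be $\sigma$-compact. If $H(o)$ holds, then it holds with $K\subset G$. Indeed, we may intersect the sets $K_m$ and $F$ with the members of an increasing compact cover of $G$, and this only enlarges $\Phi_\theta$, $U_i$ and $V_i$.

(i) If the order is not $L_0$, then $\sqrt T$ is attainable. Conversely, let $\Lambda_T(R,\theta)=o(T)$ on $\Theta$, and take the scheme of Lemma 7(a). By (12), every resident member of $\Theta$ in each arena has $Z_\theta\ne\emptyset$.

Let $K$ be the semialgebraic set of compatible laws that are either nonresident or have $Z_\theta\neq\emptyset$. Lemma 3(b) gives $U_1=Z_\theta$ for its resident members. Thus $H(L_1^+)$ holds.

(ii) Let $\Theta$ be semialgebraic, and take $K=\Theta_\Gamma$. Condition $H(o)$ implies its pointwise version, in which $\delta$ or $B$ may depend on $\theta$. Conversely, the resident laws having the required property with a given $\delta=1/n$, or a given $B$, form a semialgebraic set. This set is a countable union of compact sets. So the pointwise version implies $H(o)$.

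The pointwise versions of $H(1)$ and $H(1^+)$ coincide, which excludes order $1^+$. If $\Theta$ is finite, then $V_1=U_1$ for small $\delta$, which excludes $L_k^+$.

The definitions of a scheme and of an arena, and the pointwise conditions, are first-order statements over the reals. With rational data they are decidable by Tarski's theorem [19]. Only finitely many of them need to be checked, by (3) and Theorems 1 and 2.

(iii) Here $d_\theta=0$, so permitting all actions defines a scheme. In any of its arenas, an optimal stationary policy of a resident law has a recurrent class inside $C$. Hence $Z_\theta\ne\emptyset$, and $H(L_1^+)$ holds as in (i).

Now suppose that an arena of any scheme satisfies $H(L_2^+)$. Restrict $K$ to laws whose optimal average return is constant on $S$. If $\theta'$ agrees with $\theta$ on $U_1$, then either all components in $U_1$ are good for $\theta'$ or none is. So $U_2\ne\emptyset$ implies $U_2=U_1$, and $H(L_*)$ holds.

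(iv) Part (iii) applies. Restrict $K$ to laws with the stated property. Any two classes of such a law share a state, so a resident law has at most one component. Then $U_2\ne\emptyset$ means that $Z_\theta$ is a component and $\Phi_\theta(Z_\theta)=Z_\theta$. Splitting each $F\cap K_m$ according to the value of $Z_\theta$ turns $H(L_2^+)$ into $H(1)$. ∎

## 5. Examples of All the Orders

A single law has order $1$. For order $L_0$, let the two actions at $s_0$ lead to absorbing states with returns $1$ and $0$, and let two laws differ in which action leads where. Their losses add up to at least $T-1$.

The other examples are built from *stations*. Station $i$ has two states, $(i,0)$ and $(i,1)$, and two actions, *stay* and *move*. Staying leads to $(i,1)$ with probability $p_i$ and to $(i,0)$ otherwise. The two staying pairs form a class $B_i$. The initial state is $(1,0)$.

In each example, permitting all actions defines a scheme. Apart from absorbing states, where every condition $H(o)$ holds, it has a single arena $(C,\Gamma_0)$. By Lemmas 5–7, including the last assertion of Lemma 7(a), the order is the least $o$ for which this arena satisfies $H(o)$. Each $\Theta$ is $\sigma$-compact, so we may take $K=\Theta$.

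**Example 1: orders $L_k$ and $L_k^+$.** Arrange $k$ stations in a cycle. Add absorbing states $\top$ and $\bot$ with returns $1$ and $0$. Staying pays $1/2$ and moving pays $0$.

Under $\theta_0$, every $p_i$ is $1/2$, and moving from station $i$ leads to $(i+1,0)$. For $1\le i\le k$ and $0<\lambda<1$, obtain $\theta_{i,\lambda}$ by three changes.

- The move from station $i$ is diverted to $\top$ with probability $\lambda$.
- If $k\ge2$, the move into station $i$ is diverted to $\bot$ with probability $\lambda/(1+\lambda)$.
- If $i\ge2$, then $p_{i-1}=1/3$.

For $k\ge2$, the optimal average return under $\theta_{i,\lambda}$ is $(1+\lambda)/2$ at station $i$ and $1/2$ at the other stations. For $k=1$ it is $1$. Indeed, this function is preserved in expectation by every action, bounds the immediate return, and is earned by always moving. In particular $d_\theta=0$ for all these laws.

The arena consists of all pairs at the stations. Only $\theta_0$ is resident, and its components are $B_1,\dots,B_k$. Under $\theta_{i,\lambda}$ all of them are good except $B_i$. This law agrees with $\theta_0$ on every component except $B_{i-1}$, and on all components if $i=1$.

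For $\Theta=\{\theta_0,\theta_{1,1/2},\dots,\theta_{k,1/2}\}$ we therefore have

$$U_i=B_i\cup\cdots\cup B_k\quad(i\le k),\qquad U_{k+1}=\emptyset,$$

and $V_i=U_i$ for small $\delta$. The order is $L_k$.

Now add the laws $\theta_{1,1/n}$ for $n\ge3$. The sets $U_i$ are unchanged, but $V_1\subset U_2$ for every $\delta$, so $V_k=\emptyset$. This countable compact set has order $L_k^+$.

**Example 2: orders $L_*$ and $1^+$.** Take two stations and a hub state. Staying pays $3/4$. Moving pays $0$ and leads to the hub. At the hub both actions pay $1$. The process remains there with probability $u$, and otherwise goes to $(1,0)$ or $(2,0)$ with equal probabilities. A law is a triple $(p_1,p_2,u)$, and the arena consists of all pairs.

Always moving earns $1/(2-u)$. For $u=1/2$ the components are therefore $B_1$ and $B_2$. For $u=3/4$ there is a single component, which contains the hub. It is fixed by $\Phi_\theta$, since agreement on it determines $u$.

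Let

$$\Theta=\{(\tfrac12,\tfrac12,\tfrac12),\ (\tfrac12,\tfrac14,\tfrac34),\ (\tfrac14,\tfrac12,\tfrac34)\}.$$

At the first law, $\Phi_\theta(B_1\cup B_2)=B_1\cup B_2$, whereas $\Phi_\theta(B_1)=\Phi_\theta(B_2)=\emptyset$. The order is $L_*$.

Finally, let $Q_1$ and $Q_2$ be disjoint countable dense subsets of $I=[1/3,2/3]$, and let

$$\Theta=\{(p,p,\tfrac12):p\in I\}\cup\{(p,\tfrac14,\tfrac34):p\in Q_1\}\cup\{(\tfrac14,p,\tfrac34):p\in Q_2\}.$$

At $(p,p,1/2)$ we have $\Phi_\theta(B_i)=B_i$ exactly when $p\notin Q_i$. So $H(1^+)$ holds. Condition $H(1)$ would cover $I$ by countably many closed sets, each missing $Q_1$ or $Q_2$ and hence nowhere dense. Baire's theorem forbids this. The order is $1^+$: the loss can be made to grow as slowly as we please, but no policy keeps it bounded under every law.
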